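# The Square-Root Law of Hebbian-Guided Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbian-informed zeroth-order optimization (HiZO) gives each weight a perturbation variance proportional to the magnitude of its input–output covariance. Its existing analysis converts a covariance–gradient alignment $\Gamma$ into a speedup of order $\Gamma$, provided the alignment persists. However, the covariance is recomputed from weights that carry the optimizer's own noise. We determine the effect of this feedback in the one-layer model with whitened inputs. On a task with $s$ relevant weights out of $d$, started at alignment $\Gamma=d/s$, continually refreshed guidance needs $\widetilde\Theta(\sqrt{sd})$ steps to halve the loss. The speedup over isotropic sampling is thus $\sqrt\Gamma$, up to logarithms. The lower bound allows adaptive learning rates and adaptive mixing with isotropic noise. Freezing the scores, or squaring them, reduces the cost to $O(s)$. We also prove a convergence bound for general smooth convex losses that assumes no alignment. With a small score offset, magnitude guidance replaces the dimension factor $d$ by $\sqrt{sd}$ whenever the required update is $s$-sparse.

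## 1 Introduction

Zeroth-order (ZO) methods train a model from loss values along random directions. With isotropic directions, their worst-case cost is linear in the number $d$ of parameters (Nesterov & Spokoiny, 2017; Malladi et al., 2023). Several recent methods use forward activations to choose better directions (Lin et al., 2026; Wen et al., 2026). HiZO (Anonymous, 2027) distributes a fixed variance budget in proportion to each connection's Hebbian covariance magnitude.

The theory of HiZO has two parts. The first shows that an alignment of at least $\Gamma$ along the whole trajectory improves the convergence bound by a factor of order $\Gamma$. The second exhibits one-layer states with $\Gamma=d/s$, which ordinary gradient flow preserves. Neither part follows HiZO's own iterates. These behave differently, because an irrelevant weight that receives noise acquires a Hebbian score, and that score attracts more noise. This raises the question:

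*How much of its alignment can Hebbian guidance convert into speed when it is computed from its own noisy iterates?*

The answer in this model is the square root (Table 1). We contribute three results.

- **A nearly tight law.** Refreshed magnitude guidance takes $\widetilde\Theta(\sqrt{sd})$ steps on a sparse task, and no adaptive choice of learning rate or mixing coefficient avoids this cost.
- **Two remedies.** Frozen scores and squared scores each recover the full factor $\Gamma$ on that task.
- **Convergence without assumed alignment.** We bound the cost of offset magnitude and squared guidance for every smooth convex loss with bounded sublevel sets, from any starting point.

Appendix A compares these results with earlier work.

**Table 1:** Steps needed to halve the loss on the sparse task, where $\Gamma=d/s$.

| Variance allocation | Steps | Speedup |
|---|---|---|
| Isotropic | $\Theta(d)$ | $1$ |
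| Covariance magnitude, refreshed | $\widetilde\Theta(\sqrt{sd})$ | $\widetilde\Theta(\sqrt\Gamma)$ |
| Covariance magnitude, frozen | $O(s)$ | $\Omega(\Gamma)$ |
| Squared covariance, refreshed | $O(s)$ | $\Omega(\Gamma)$ |

## 2 Methods

### 2.1 Hebbian guidance in one layer

**Update.** Consider a linear layer with weights $W$ and centered inputs of covariance $\Sigma=I$. Its output–input covariance is $W\Sigma=W$. With $\theta=\operatorname{vec}(W)\in\mathbb R^d$, the Hebbian score of coordinate $i$ is therefore $|\theta_i|$. We study the update

$$z_t=\sqrt{H_t}\odot\xi_t,\qquad \theta_{t+1}=\theta_t-\eta_t(g_t^\top z_t)z_t, \tag{1}$$

where $g_t=\nabla F(\theta_t)$, the $\xi_t\sim\mathcal N(0,I_d)$ are independent, and the variance weights $H_{t,i}\ge0$ have mean one. This is the directional-derivative limit of the two-sided update. For quadratic $F$ it is exact at every perturbation radius.

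**Variance weights.** The *magnitude rule* is

$$H_{t,i}=1-\alpha_t+\alpha_t\frac{|\theta_{t,i}|}{\mu_t},\qquad \mu_t=\frac{\|\theta_t\|_1}{d},\qquad \alpha_t\in[0,1]. \tag{2}$$

HiZO's basic normalization corresponds to an isotropic first step, $\alpha_0=0$, followed by $\alpha_t=1$. Intermediate values give its affine rescalings with coefficient at most one. As in the one-layer analysis of Anonymous (2027), rule (2) uses the population covariance at the current iterate.

**Descent.** Write $\mathbb E_t$ for expectation given the past. Put $D_t=\sum_iH_{t,i}g_{t,i}^2$, so that the alignment is $A_t=D_t/\|g_t\|^2$. The Gaussian fourth-moment identity gives $\mathbb E_t\|(g_t^\top z_t)z_t\|^2=dD_t+2\sum_iH_{t,i}^2g_{t,i}^2\le3dD_t$. For $L$-smooth $F$ and $\eta_t\le1/(3Ld)$, it follows that

$$\mathbb E_t\|\theta_{t+1}-\theta_t\|^2\le3\eta_t^2dD_t,\qquad \mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\tfrac12\eta_tD_t. \tag{3}$$

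Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 2.2 A sparse task

Let $x$ be uniform on $\{\pm1\}^n$. Let the label be the one-hot encoding of the majority of the first $k$ coordinates, with $k$ odd. Under squared loss, the optimal matrix has $d=2n$ entries. Exactly $s=2k$ of them are nonzero, and these have equal magnitude. The case $k=1$, $n=2$ is the worked example of Anonymous (2027).

Sign changes and a global rescaling do not affect (1)–(2) for this loss. Starting from half the optimal matrix and dropping an additive constant, we may therefore take

$$F(\theta)=\tfrac12\|\theta-\mathbf 1_S\|^2,\qquad \theta_0=\tfrac12\mathbf 1_S,\qquad |S|=s. \tag{4}$$

At $\theta_0$, pure magnitude guidance has alignment $\Gamma=d/s$. Let $T_{1/2}$ be the first $t$ with $F(\theta_t)\le F(\theta_0)/2$.

## 3 Theoretical Analysis

### 3.1 The speedup is the square root of the alignment

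**Theorem 1 (Square-root law).** *Run (1)–(2) on (4), with $d$ sufficiently large and $\log^5d\le s\le d/2$.*

*(a) Let $\eta_t\in[e^{-d},e^d]$ and $\alpha_t\in[0,1]$ be arbitrary measurable functions of $\theta_0,\dots,\theta_t$, with $\alpha_0\le1/2$. With probability at least $1-C/d$,*

$$T_{1/2}>\frac{c\sqrt{sd}}{\log^4d}.$$

*(b) If $\eta_t=1/(2160d)$ and $\alpha_t\ge1/2$ for all $t\ge1$, then $T_{1/2}\le C\sqrt{sd}$ with probability at least $0.9$.*

The rules in (a) may know $F$, and they may let the loss grow temporarily. They may also make the first step exponentially small, so the lower bound is not caused by a damaging first step.

**Why a square root appears.** A heuristic calculation explains the exponent. Moving $s$ weights a constant distance in $T$ random-direction steps requires per-coordinate steps of size about $\sqrt s/T$. Their total variance is $\tau\approx s/T$. An irrelevant weight of size $x$ accumulates variance about $x\tau$, so it can grow until $x^2\approx x\tau$. The irrelevant weights then contribute loss of order $d(s/T)^2$. This is below $s$ only if $T\gtrsim\sqrt{sd}$.

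The proof, in Appendix B, must handle step lengths that depend on every coordinate and may vary over many scales. An exact formula for the density of a ZO step removes the dependence. A small-ball inequality shows that short steps undo the spreading caused by long steps only slowly.

**Corollary 1 (Alignment does not persist).** *Under the hypotheses of both parts of Theorem 1, let $T=\lfloor c\sqrt{sd}/\log^4d\rfloor$. With probability at least $0.9$,*

$$\frac1T\sum_{t<T}A_t\le C\sqrt\Gamma\,\log^4d.$$

**Proposition 1 (Isotropic, frozen and squared scores).** *On (4), each of the following holds with probability at least $0.9$.*

*(a) With $H_t=\mathbf 1$ and any learning rates, $T_{1/2}>d/20$.*

*(b) Let $\eta_t=1/(2160d)$. For $t\ge1$, suppose either that $H_t$ equals (2) evaluated at $\theta_0$ with some $\alpha\ge1/2$, or that $H_{t,i}=d\theta_{t,i}^2/\|\theta_t\|^2$. Then $T_{1/2}\le Cs$.*

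**Interpretation.** Noise of size $\sqrt{s/d}$ in every coordinate has the same Euclidean norm as the signal, but $\sqrt\Gamma$ times its $\ell_1$ norm. Such noise captures almost all of a budget allocated by magnitude. It captures only a constant fraction of a budget allocated by squares.

### 3.2 Convergence without an alignment assumption

The upper bounds extend beyond quadratic losses and aligned starts. Let $F$ be convex and $L$-smooth, with minimizer $\theta_\star$ and minimum $F_\star$. Put $\Delta=F(\theta_0)-F_\star>0$, and let $R$ bound $\|\theta\|$ on $\{F\le F_\star+20\Delta\}$.

We add an offset $\delta$ to each score, which lets weights leave or cross zero, and raise the result to a power $p\in[0,2]$. Define

$$\delta=\frac R{\sqrt d},\qquad h(x)=\Big(1+\frac{|x|}\delta\Big)^p,\qquad \mathcal B_p(\theta)=\sum_i\int_{\theta_i}^{\theta_{\star,i}}\frac{\theta_{\star,i}-x}{h(x)}\,dx\ \ge0.$$

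**Theorem 2 (Smooth convex losses).** *Let $H_{t,i}$ be proportional to $r_{t,i}h(\theta_{t,i})$, where the score errors $r_{t,i}$ are fixed before $\xi_t$ is drawn and satisfy $|\log r_{t,i}|\le\zeta\le1$. Put $\Lambda=\log(2dT)$ and use $\eta=\rho/(Ld)$ with $0<\rho\le c/\Lambda^2$. With probability at least $0.9$,*

$$\min_{t<T}F(\theta_t)-F_\star\le C\left(\frac{Ld\,\mathcal B_p(\theta_0)}{\rho T}+\rho\Lambda^2\Delta+\zeta^2LR^2\right). \tag{5}$$

With exact scores, the choice $\rho\asymp\varepsilon/\Lambda^2$ reaches error $\varepsilon\Delta$ in $\widetilde O\big(Ld\,\mathcal B_p(\theta_0)/(\varepsilon^2\Delta)\big)$ steps. Appendix D proves the theorem and shows that a one-step delay in the scores changes only the constant.

**Magnitude scores.** For $p=1$, integrating $1/h$ over $[-R,R]$ gives

$$d\,\mathcal B_1(\theta_0)\le2\sqrt d\,R\,\|\theta_\star-\theta_0\|_1\log(1+\sqrt d).$$

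If the update $\theta_\star-\theta_0$ is $s$-sparse, the cost is thus $\widetilde O\big(\sqrt{sd}\,LR^2/(\varepsilon^2\Delta)\big)$. The weights and gradients may be dense. The start may also be $\theta_0=0$, where the guidance carries no information.

This rule is (2) with $\alpha_t=\mu_t/(\mu_t+\delta)$, and it has $\alpha_0\le1/2$. Theorem 1(a) therefore shows that the factor $\sqrt{sd}$ is optimal for it, up to logarithms.

**Squared scores.** Since $\mathcal B_2\le\mathcal B_1$, squaring retains the preceding guarantee. Suppose in addition that each weight that must change is multiplied by some $\varrho_i>0$. Then $h(x)\ge x^2/\delta^2$ gives

$$d\,\mathcal B_2(\theta_0)\le R^2\sum_i(\varrho_i-1-\log\varrho_i),$$

where the sum runs over those weights. Rescaling $s$ weights by factors in $[1/2,2]$ therefore costs $\widetilde O\big(sLR^2/(\varepsilon^2\Delta)\big)$ steps. The dimension enters only through logarithms.

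## 4 Conclusions and Discussion

The alignment of a model state can overstate the speedup available from that state by a polynomial factor. On the sparse task, refreshed magnitude guidance loses a factor of about $\sqrt\Gamma$ to its own noise. With an offset, the same feedback gains a factor of about $\sqrt\Gamma$ from a start with no useful guidance. Squared scores keep this gain and avoid the loss.

Our results concern one whitened layer and exact losses. The lower bound does not cover the one-step-old minibatch statistics of the implemented algorithm, and the upper bounds do not cover a fixed cap on the variance weights. We have run no experiments. Comparing squared and magnitude scores in language-model fine-tuning would test whether the effect matters there.

# Appendix

## A Related Work

### A.1 Guided and sparse zeroth-order methods

The closest work is Anonymous (2027), which supplies the algorithm, the one-layer model and the moment identity behind (3). Its convergence theorem assumes persistent alignment. Wen et al. (2026) similarly assume that a mask captures a fixed share of the gradient energy at every iterate. Lin et al. (2026) compare single-step estimates, and the rates of Ryabchenko et al. (2026) depend on the realized quality of the hints. Parfenov et al. (2026) do track alignment over time, for a sampling distribution that is explicitly trained. We know of no earlier matching upper and lower bounds for the trajectory of an activation-guided method.

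The isotropic bound in Proposition 1(a) is standard; see Golovin et al. (2019) for related results. Methods with an $\ell_1$ proximal step reach absolute error $\varepsilon$ in $\widetilde O(L\|\theta_\star-\theta_0\|_1^2/\varepsilon)$ queries (Gorbunov et al., 2018). Theorem 2 does not improve that black-box bound. It concerns what the sampling rule achieves when every update lies along the sampled direction. Theorem 1 separates magnitude guidance polynomially from those proximal methods.

### A.2 Noise feedback and proof techniques

Hiratani et al. (2022) identify weight diffusion as a source of instability in node perturbation. Dbouk et al. (2026) show that estimator noise flattens the coordinate statistics of ZO-Adam. HaoChen et al. (2021) study the sparsity bias of parameter-dependent noise in first-order training.

The scalar chain in Appendix B is a sign-changing Euler scheme for a variant of the branching diffusion of Feller (1951). Counting an optimizer's possible decisions is the idea behind the lower bounds of Teytaud and Gelly (2006). The potential $\mathcal B_p$ follows the mirror-descent view of magnitude-scaled updates (Ghai et al., 2020; Amid & Warmuth, 2020). The change of variables in Appendix D is the classical Lamperti transform.

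## B Proof of the Lower Bound

Put $\ell=\log d$ and $\omega=e^{-d^3}$. Write $g_t^\top z_t=\sqrt{D_t}\,\chi_t$, where $\chi_t$ is conditionally standard normal. Then

$$\theta_{t+1}=\theta_t+a_t\sqrt{H_t}\odot\xi_t,\qquad a_t=-\eta_t\sqrt{D_t}\,\chi_t .$$

Define $b_t=a_t^2\alpha_t/\mu_t$ and $q_t=a_t^2(1-\alpha_t)$, so that $a_t^2H_{t,i}=b_t|\theta_{t,i}|+q_t$. We call the sequence $(b_t,q_t)$ the *schedule*. Let $k_t=\alpha_t/\mu_t+1-\alpha_t$ and $v_t=b_t+q_t=a_t^2k_t$. Then

$$k_t\min(1,|\theta_{t,i}|)\le H_{t,i}\le k_t\max(1,|\theta_{t,i}|).$$

### B.1 What a successful schedule must contain

**Lemma 1 (Crude ranges).** *With probability $1-O(1/d)$, for all $1\le t\le d$ and all $i$,*

$$\omega\le|\theta_{t,i}|\le1/\omega,\qquad v_t\ge\omega. \tag{6}$$

*Proof.* With probability $1-O(d^{-2})$, we have $\|z_t\|^2\le d^4$ and $\chi_t^2\ge d^{-6}$ for all $t\le d$. Since $\|g_{t+1}\|\le(1+\eta_t\|z_t\|^2)\|g_t\|$, this gives $\|\theta_t\|\le e^{2d^2}$.

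Next, $\theta_{t+1,i}=\theta_{t,i}-m\chi_t\xi_{t,i}$, where $m=\eta_t\sqrt{D_tH_{t,i}}$. A product of jointly Gaussian standard normals with correlation $r$ has the law of $\frac{1+r}2Z_1^2-\frac{1-r}2Z_2^2$, with $Z_1,Z_2$ independent standard normals. One of the two coefficients is at least $1/2$. Hence an interval of length $u$ has probability at most $C\sqrt u$.

Use this bound when $m\ge|\theta_{t,i}|/d$, and use $\Pr(|\chi_t\xi_{t,i}|>d/2)\le Ce^{-cd}$ otherwise. In both cases,

$$|\theta_{t+1,i}|\ge d^{-9}\max(|\theta_{t,i}|,m)$$

except with probability $O(d^{-4})$. At $t=0$ we have $m\ge e^{-d}$, because $\alpha_0\le1/2$. A union bound gives $|\theta_{t,i}|\ge e^{-d^2}$ for $1\le t\le d$.

Finally, $k_t\ge e^{-2d^2}$, and any single coordinate outside $S$ gives $D_t\ge k_te^{-3d^2}$. Therefore $v_t=\eta_t^2\chi_t^2D_tk_t\ge\omega$. □

**Lemma 2 (Final window).** *With probability $1-O(1/d)$, if $T=T_{1/2}\le d$, then some $1\le t_1<T$ satisfies*

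$$\sum_{t=t_1}^{T-1}\sqrt{v_t}\ge c\sqrt{s/\ell},\qquad \sum_{t=t_1}^{T-1}v_t\le C. \tag{7}$$

*Proof.* Let $\psi(x)=\sqrt{1+(x-1)^2}-1$ and $\Psi_t=\sum_{i\in S}\psi(\theta_{t,i})$. Then $\Psi_0>s/10$ and $\Psi_T\le F(\theta_T)\le s/16$. Call $i\in S$ *central* at time $t$ if $\theta_{t,i}\in[1/4,7/4]$. Every other $i\in S$ contributes at least $1/4$ to $\Psi_t$.

For each $t<d$, the following three statements fail with conditional probability $O(d^{-3})$.

1. We have $\big|\sum_{i\in S}\psi'(\theta_{t,i})\sqrt{H_{t,i}}\,\xi_{t,i}\big|\le C\sqrt{k_t(s+\Psi_t)\ell}$. Indeed, the sum is Gaussian with variance at most $k_t(2s+\Psi_t)$.
2. If at least $s/2$ coordinates are central, then at least $s/4$ of them have $|\xi_{t,i}|\ge1/2$. This follows from Hoeffding's inequality.
3. If $v_t\ge36$, then at most $0.55s$ coordinates are central at time $t+1$. To see this, fix a sign for $a_t$. A noncentral coordinate can become central only for one sign of $\xi_{t,i}$. A central coordinate can stay central only if $|\xi_{t,i}|\le1/2$. These necessary events are independent and have probability at most $1/2$. Apply Hoeffding's inequality for each sign of $a_t$.

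Assume all these statements hold, and consider a step with $\Psi_{t+1}\le s/10$. Statement 3 gives $v_t<36$. Convexity and statement 1 give $\Psi_{t+1}\ge\Psi_t-C\sqrt{(s+\Psi_t)\ell}$. Since $s\ge\ell^5$, this forces $\Psi_t\le s/8$, so at least $s/2$ coordinates are central.

By statement 2, at least $s/4$ central coordinates move by at least $\sqrt{v_t}/4$. The function $\psi$ is convex, and strongly convex on bounded intervals. Each of these coordinates therefore exceeds its tangent approximation by at least $cv_t$. Thus

$$\Psi_{t+1}-\Psi_t\ge csv_t-C\sqrt{s\ell v_t}. \tag{8}$$

Let $t_0<T$ be the last time with $\Psi_{t_0}>s/10$. Summing (8) over $[t_0,T)$ gives $\sum\sqrt{v_t}\ge2c_1\sqrt{s/\ell}$ for an absolute $c_1>0$.

Let $t_1$ be the largest time for which the sum over $[t_1,T)$ is at least $c_1\sqrt{s/\ell}$. That sum is at most $c_1\sqrt{s/\ell}+6<2c_1\sqrt{s/\ell}$, so $t_1>t_0$. Summing (8) over $[t_1,T)$ now gives $cs\sum v_t\le\Psi_T+Cs$, which completes (7). □

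### B.2 The density of one step

Let $\varphi(\cdot\,;V)$ denote the density of $\mathcal N(0,V)$.

**Lemma 3 (Exact density).** *Given the past, suppose $g_t\ne0$ and all $H_{t,i}>0$. Then $u=\theta_{t+1}-\theta_t$ has density*

$$\mathbf 1\{g_t^\top u<0\}\prod_i\varphi(u_i;a_t^2H_{t,i}),\qquad\text{where } a_t^2=-\eta_tg_t^\top u.$$

*Proof.* Choose an orthonormal basis whose first vector is $\sqrt{H_t}\odot g_t/\sqrt{D_t}$. In this basis $\chi_t\xi_t=(\chi_t^2,\chi_t\xi_\perp)$, with $\xi_\perp$ an independent standard Gaussian vector.

The density of $\chi_t^2$ at $x>0$ is $(2\pi x)^{-1/2}e^{-x/2}=\varphi(x;x)$. Given $\chi_t^2=x$, the other coordinates are independent $\mathcal N(0,x)$. So at a point with first coordinate $x>0$, the joint density equals that of $\mathcal N(0,xI_d)$. Now apply the linear map $u=-\eta_t\sqrt{D_t}\sqrt{H_t}\odot(\chi_t\xi_t)$, and note that $\eta_t^2D_tx=a_t^2=-\eta_tg_t^\top u$. □

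Thus a ZO trajectory has the same density as a driftless Gaussian chain run with its realized schedule.

### B.3 Growth of a driftless coordinate

Fix $0<\epsilon\le1/4$ and $0<v\le1$. For $\lambda\ge0$, say that $X$ has *depth at most $\lambda$* if

$$\Pr(|X|\le y)\le(e^\lambda y/v)^\epsilon\quad\text{for all }y>0.$$

**Lemma 4 (Small balls).** *Let $X'=X+\sqrt{b|X|+q}\,\xi$, where $b,q>0$ and $\xi$ is an independent standard normal. If $X$ has depth at most $\lambda$, then $X'$ has depth at most $\lambda+C\epsilon$. If also $b+q\ge v$, then $X'$ has depth at most $\lambda/2+2$.*

*Proof.* Put $K=(e^\lambda/v)^\epsilon$, $x=|X|$ and $V=bx+q$. If a variable $Z>0$ satisfies $\Pr(Z\le y)\le Ky^\epsilon$ for all $y$, then for every $r>0$,

$$\mathbb E\min\big(1,\sqrt{r/Z}\big)=\int_0^1\Pr(Z\le r/u^2)\,du\le\frac{Kr^\epsilon}{1-2\epsilon}\le K(e^4r)^\epsilon. \tag{9}$$

Bounding the Gaussian density by its maximum also gives $\Pr(|X'|\le y\mid X)\le y/\sqrt V$.

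For the second claim, take $Z=\min(x,v)$, so that $V\ge vZ$. Applying (9) with $r=y^2/v$ yields $\Pr(|X'|\le y)\le(e^{\lambda/2+2}y/v)^{2\epsilon}$. A probability is at most its square root, so the claim follows.

For the first claim, fix $y$ and put $\beta=\sqrt{by+q}/y$.

*Case $\beta\ge2e^4$.* If $x\le y$, then $V\ge\beta^2xy$, so the conditional probability is at most $\beta^{-1}\sqrt{y/x}$. If $x>y$, it is at most $1/\beta$ and also at most $2y/x$. The last bound is trivial for $x\le2y$. For $x>2y$, it holds because any Gaussian density is at most $1/x$ at distance $x/2$ or more from its mean.

In all cases the conditional probability is at most $\sqrt{2y/(\beta x)}$. Inequality (9) then gives $\Pr(|X'|\le y)\le Ky^\epsilon$.

*Case $\beta<2e^4$.* By symmetry, $\Pr(|X'|\le y)\le\Pr(x+\sqrt V\xi\le y)$. Condition on $|\xi|=r>0$, and let $x_-<y<x_+$ be the roots of

$$(x-y)^2=r^2(bx+q).$$

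When $\xi=-r$, the event requires $x\le x_+$. When $\xi=r$, it requires $x\le x_-$.

Write $x_+=ye^u$. The product of the roots is $y^2-r^2q\le y^2$, so $x_-\le ye^{-u}$. The root equation gives $(e^u-1)^2\le r^2\beta^2e^u$, and hence $u\le2\sinh(u/2)\le r\beta$. Averaging over both signs and over $r$,

$$\Pr(|X'|\le y)\le Ky^\epsilon\,\mathbb E\cosh(\epsilon\beta\xi)\le Ky^\epsilon e^{C\epsilon^2}.\qquad\square$$

**Lemma 5 (Unavoidable growth).** *Let $N\le d$, and let deterministic $b_t,q_t>0$, $0\le t<N$, satisfy the two bounds in (7). Define*

$$X_0=\omega,\qquad X_{t+1}=X_t+\sqrt{b_t|X_t|+q_t}\,\xi_t, \tag{10}$$

*with independent standard normal $\xi_t$. Then $\mathbb EX_N^2\le C\,\mathbb E|X_N|$ and $\mathbb E|X_N|\ge cs/(N\ell^4)$.*

*Proof.* **Moments.** Put $m_j(t)=\mathbb E|X_t|^j$ and $V_t=b_t|X_t|+q_t$. Then

$$m_2(t+1)-m_2(t)=\mathbb EV_t,\qquad m_4(t+1)-m_4(t)=\mathbb E[6X_t^2V_t+3V_t^2].$$

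We have $X_t^2V_t\le v_t(X_t^2+X_t^4)$ and $V_t^2\le C(v_tX_t^2+V_t)$. Since $\sum v_t\le C$ and $m_4(0)\le m_2(0)$, Grönwall's inequality gives $m_4(N)\le Cm_2(N)$. Hölder's inequality $m_2^3\le m_1^2m_4$ proves the first claim.

**Long steps.** Sort the $v_t$ in decreasing order as $v_{(1)}\ge v_{(2)}\ge\cdots$. We have $\sum\sqrt{v_t}\le(1+\log N)\max_jj\sqrt{v_{(j)}}$. Some $n$, with $v=v_{(n)}$, therefore satisfies

$$n^2v\ge cs/\ell^3,\qquad nv\le C. \tag{11}$$

In particular $n\ge c\ell^2$ and $d^{-2}\le v\le1$. Call the $n$ largest steps *long*, and measure depth with this $v$ and $\epsilon=n/(4N)$.

The initial depth is at most $d^3$. By Lemma 4, the depth just before the $j$th long step in time is at most $\lambda_j$, where

$$\lambda_1=2d^3,\qquad\lambda_{j+1}=\lambda_j/2+2+C\epsilon N_j.$$

Here $N_j$ counts the steps between consecutive long steps, so $\sum N_j\le N$. It follows that $\lambda_j=2^{2-j}d^3+\lambda_j'$, with $\lambda_j'\ge0$ and $\sum_j\lambda_j'\le4n+C\epsilon N\le Cn$.

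The term $2^{2-j}d^3$ exceeds one for only $O(\ell)$ indices. Hence at least $n/2$ long steps begin at depth at most $C$. At each such time $t$,

$$\Pr(|X_t|>cv)\ge1-e^{-\epsilon}\ge\epsilon/2.$$

**Growth.** Suppose that $\Pr(|X_t|>1)\ge\epsilon/4$ at one of these times. Since $X_t$ is a martingale, $m_1(N)\ge\epsilon/4\ge cn^2v/N$, and (11) finishes the proof.

Otherwise $\Pr(cv<|X_t|\le1)\ge\epsilon/4$ at all of these times. Consider the convex function

$$\phi(x)=(|x|+v)\log(1+|x|/v)-|x|,\qquad\phi''(x)=\frac1{|x|+v}.$$

No step decreases $\mathbb E\phi(X_t)$. A long step from $|X_t|=x\in(cv,1]$ has variance at least $vx$. By convexity, its expected gain is at least that of a step with variance exactly $vx$. On $|\xi_t|\le1$, the latter step stays where $\phi''\ge1/(2(x+v))$. The gain is therefore at least $cvx/(x+v)\ge cv$. Summing gives

$$\mathbb E\phi(X_N)\ge cn\epsilon v\ge cs/(N\ell^3).$$

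On the other hand, $\phi(x)\le|x|\log(1+|x|/v)\le2\ell|x|+x^2$. The first claim then gives $\mathbb E\phi(X_N)\le C\ell\,m_1(N)$, which proves the second. □

### B.4 Proof of Theorem 1(a)

Let $T_0=c_*\sqrt{sd}/\ell^4$, where $c_*>0$ is a small constant chosen below. Fix integers $1\le t_1<T\le T_0$, put $N=T-t_1$, and condition on the iterates up to time $t_1$. Let $E$ be the set of continuations that satisfy (6) on $[t_1,T)$, satisfy (7), and end with

$$\sum_{i\notin S}|\theta_{T,i}|\le\sqrt{sd}. \tag{12}$$

By Cauchy–Schwarz, $F(\theta_T)\le s/16$ implies (12). In view of Lemmas 1 and 2, it suffices to bound $\Pr(E)$ and sum over $t_1$ and $T$. We may assume $|\theta_{t_1,i}|\ge\omega$ for all $i$, since otherwise $E$ is empty.

**Rounding the schedule.** Round each $b_t$ and $q_t$ up to the grid $\{\omega^4(1+1/d)^j:j\ge0\}$. Paths in $E$ produce at most $d^{10N}$ rounded schedules, and all of them satisfy (7) with adjusted constants.

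By (6), each variance $V=b_t|\theta_{t,i}|+q_t$ is at least $\omega^2$. Its rounded value $\widehat V$ thus obeys

$$V\le\widehat V\le(1+1/d)V+2\omega^3\le(1+2/d)V.$$

Hence $\varphi(\cdot\,;V)\le(1+2/d)^{1/2}\varphi(\cdot\,;\widehat V)$ pointwise. Multiplying the densities of Lemma 3 over the window gives

$$\Pr(E)\le e^N\sum_\pi Q_\pi\big(\text{(12) holds}\big).$$

The sum runs over the rounded schedules. Under $Q_\pi$, the coordinates start at $\theta_{t_1}$ and independently follow the recursion in (10) with the deterministic schedule $\pi$.

**One schedule.** From absolute value $x$, the next absolute value has the law of $\sqrt V\,\big|x/\sqrt V+\xi\big|$, where $V=bx+q$. Both $\sqrt V$ and $x/\sqrt V$ increase with $x$, so this transition is stochastically increasing. Under $Q_\pi$, each $|\theta_{T,i}|$ therefore dominates the variable $Y=|X_N|$ of Lemma 5.

For a small absolute $\gamma\in(0,1]$, that lemma gives

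$$\mathbb Ee^{-\gamma Y}\le1-\gamma\,\mathbb EY+\tfrac12\gamma^2\,\mathbb EY^2\le e^{-\gamma\mathbb EY/2}.$$

There are at least $d/2$ coordinates outside $S$. Chernoff's bound yields

$$Q_\pi\big(\text{(12) holds}\big)\le\exp\Big(\sqrt{sd}-\frac{c\,sd}{T_0\ell^4}\Big)\le e^{-\sqrt{sd}}$$

once $c_*$ is small enough. The sum over all windows and schedules is at most $d^2(ed^{10})^{T_0}e^{-\sqrt{sd}}\le1/d$. □

## C Remaining Proofs for the Sparse Task

Write $F_t=F(\theta_t)$, so that $F_0=s/8$. Let $\rho=1/2160$ and $\eta=\rho/d$.

*Proof of Theorem 1(b) and Proposition 1(b).* Define

$$U(\theta)=\tfrac12\sum_{i\notin S}\theta_i^2+\tfrac12\sum_{i\in S}(\tfrac12-\theta_i)_+^2.$$

This function is $1$-smooth and vanishes at $\theta_0$. Each of its partial derivatives has a nonnegative product with the corresponding partial derivative of $F$. By (3), $\mathbb E_tU(\theta_{t+1})\le U(\theta_t)+\frac32\rho\eta D_t$.

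Consequently $U(\theta_t)+3\rho F_t$ and $F_t+\frac\eta2\sum_{k<t}D_k$ are nonnegative supermartingales. By Ville's maximal inequality, with probability at least $0.9$, for all $t$,

$$U(\theta_t)\le60\rho F_0,\qquad F_t\le20F_0,\qquad\eta\sum_{k<t}D_k\le40F_0.$$

In particular $\|\theta_t\|\le4\sqrt s$ and $\mu_t\le4/\sqrt\Gamma$.

Let $G_t=\{i\in S:\theta_{t,i}\ge1/4\}$. The coordinates outside $G_t$ contribute at most $9U(\theta_t)\le F_0/4$ to $F_t$. Before time $T_{1/2}$ we therefore have $\sum_{i\in G_t}g_{t,i}^2\ge F_0/2$. If $H_{t,i}\ge h_*$ on $G_t$ for all $t\ge1$, it follows that

$$T_{1/2}\le1+\frac{80}{\eta h_*}.$$

We may take $h_*=\sqrt\Gamma/32$ for refreshed magnitudes, $h_*=\Gamma/2$ for frozen magnitudes, and $h_*=\Gamma/256$ for squared scores. Taking $h_*=1$ gives the isotropic upper bound in Table 1. □

*Proof of Proposition 1(a).* Even exact line search gives $F_{t+1}\ge(1-\cos^2(g_t,\xi_t))F_t$. Halving the loss by time $T$ thus requires $\sum_{t<T}\cos^2(g_t,\xi_t)\ge1/2$. Each term has mean $1/d$, so this has probability at most $2T/d$. □

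*Proof of Corollary 1.* Since $D_t=2A_tF_t$, inequality (3) makes $F_t\exp(\eta\sum_{k<t}A_k)$ a supermartingale. At time $T$ it is at most $20F_0$ with probability at least $0.95$. By Theorem 1(a), $F_T>F_0/2$ with probability $1-O(1/d)$. On both events, $\sum_{t<T}A_t\le(\log40)/\eta\le Cd$. □

## D Proof of the Convex Bound

*Proof of Theorem 2.* **The total noise is bounded.** By (3), $F(\theta_t)-F_\star+\frac\eta2\sum_{k<t}D_k$ is a nonnegative supermartingale. With probability at least $0.95$, for all $t$,

$$\|\theta_t\|\le R,\qquad\sum_{k<t}\eta^2D_k\le\tau:=40\eta\Delta. \tag{13}$$

Write $H_{t,i}=r_{t,i}h(\theta_{t,i})/\bar h_t$, where $\bar h_t$ is the mean of the numerators. We always have $\bar h_t\ge e^{-1}$. On (13) we also have $\bar h_t\le4e$.

Define the standardized increments

$$n_{t,i}=\frac{\theta_{t+1,i}-\theta_{t,i}}{\sqrt{h(\theta_{t,i})}}=-\eta\sqrt{D_tr_{t,i}/\bar h_t}\;\chi_t\xi_{t,i},$$

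with $\chi_t$ as in Appendix B. The centered product $\chi_t\xi_{t,i}$ has conditional moment generating function at most $e^{Cu^2}$ for $|u|\le c$.

Stop the process just before the predictable sum in (13) exceeds $\tau$. Apply the exponential maximal inequality with parameter $c/\sqrt\tau$, and take a union bound over coordinates. Also bound every $|\chi_t\xi_{t,i}|$ by $C\Lambda$. With probability at least $0.9$, (13) holds and, for all $i$,

$$\max_{t\le T}\Big|\sum_{k<t}(n_{k,i}-\mathbb E_kn_{k,i})\Big|\le C\Lambda\sqrt\tau,\qquad\sum_{k<T}n_{k,i}^2\le C\Lambda^2\tau. \tag{14}$$

We work on this event. Put $\kappa=C_1\Lambda\sqrt\tau/\delta$, with $C_1$ a large constant. Then $\kappa^2LR^2=40C_1^2\rho\Lambda^2\Delta$. Since $\Delta\le2LR^2$, the hypothesis on $\rho$ ensures $\kappa\le1/4$.

**Removing the noise.** Let $\nu(x)=\int_0^xh^{-1/2}$. Because $p\le2$, the map $\nu$ is a bijection of $\mathbb R$ and $\sqrt h$ is $1/\delta$-Lipschitz. It follows that $\log\sqrt h$ is $1/\delta$-Lipschitz as a function of $\nu$, and that

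$$\big|\nu\big(x+\sqrt{h(x)}\,n\big)-\nu(x)-n\big|\le2n^2/\delta\qquad\text{for }|n|\le\delta/2. \tag{15}$$

Define a continuous path $\tilde\theta(u)$ with $\tilde\theta(0)=\theta_0$ by letting $\nu(\tilde\theta_i(u))$ have slope $\mathbb E_tn_{t,i}$ on $[t,t+1]$. Each slope is at most $C\sqrt\tau$ in absolute value. By (14) and (15),

$$|\nu(\tilde\theta_i(u))-\nu(\theta_{t,i})|\le\kappa\delta\qquad\text{for }u\in[t,t+1].$$

Therefore

$$e^{-\kappa}\le\sqrt{h(\theta_{t,i})/h(\tilde\theta_i)}\le e^\kappa,\qquad|\tilde\theta_i-\theta_{t,i}|\le2\kappa(\delta+|\theta_{t,i}|).$$

In particular $\|\tilde\theta-\theta_t\|\le4\kappa R$.

**Descent of the potential.** We have $\partial_i\mathcal B_p(\theta)=(\theta_i-\theta_{\star,i})/h(\theta_i)$ and $\mathbb E_tn_{t,i}=-\eta H_{t,i}g_{t,i}/\sqrt{h(\theta_{t,i})}$. On $(t,t+1)$ this gives

$$\frac{d}{du}\mathcal B_p(\tilde\theta)=-\frac\eta{\bar h_t}\sum_ig_{t,i}(\tilde\theta_i-\theta_{\star,i})\,r_{t,i}\sqrt{\frac{h(\theta_{t,i})}{h(\tilde\theta_i)}}=-\frac\eta{\bar h_t}\,g_t^\top(\theta_t-\theta_\star+w),$$

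where $\|w\|\le C(\kappa+\zeta)R$.

Let $f_t=F(\theta_t)-F_\star$. Convexity gives $g_t^\top(\theta_t-\theta_\star)\ge f_t$, and smoothness gives $\|g_t\|^2\le2Lf_t$. Hence

$$g_t^\top(\theta_t-\theta_\star+w)\ge\tfrac12f_t-L\|w\|^2\ge\tfrac12f_t-C_2L(\kappa+\zeta)^2R^2.$$

Put $f=\min_{t<T}f_t$. If $f\le4C_2L(\kappa+\zeta)^2R^2$, then (5) holds. Otherwise the nonnegative potential decreases by at least $\eta f/(16e)$ in every step. This gives $f\le16e\,\mathcal B_p(\theta_0)/(\eta T)$, and (5) holds again. □

**Delayed scores.** Scores taken from the previous iterate correspond to $r_{t,i}=h(\theta_{t-1,i})/h(\theta_{t,i})$, with $r_{0,i}=1$. Apply the theorem with $\log r_{t,i}$ clipped to $[-4\kappa,4\kappa]$. On the event used in the proof, $|\nu(\theta_{t,i})-\nu(\theta_{t-1,i})|\le2\kappa\delta$, so the clipping is never active. The clipped and delayed runs then coincide. The additional term $\zeta^2LR^2$ is $O(\rho\Lambda^2\Delta)$, so the delay changes only the constant in (5).
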